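# Uniqueness of the Steady Motion in Path Following for Underactuated Marine Vessels in Moderate Ocean Currents: A Sharp Curvature Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing analyses of curved path following for underactuated vessels show that the sway velocity remains bounded. This article asks whether the vessel also forgets its initial sway and settles on a single steady motion. We consider the standard sway model $\dot v=Xr+Yv$, a constant relative surge speed $u$, a nonsingular yaw control law, and a constant current of speed $0<c\le u/\sqrt2$. The answer changes exactly at the curvature $|Y/X|$. If the maximum curvature is below this value, the path carries a unique steady motion. Every trajectory with bounded velocities and exponentially decaying path-following errors converges to it exponentially, up to a time shift. If any larger curvature is allowed, the sway after one lap of a closed, self-intersecting path can be made to approximate any continuous increasing function of the sway before it. In particular, any number of stable periodic motions with different lap times can coexist, at large sway speeds. In still water no such coexistence occurs. An example shows that uniqueness below the threshold can fail when $c$ is close to $u$.

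## 1 Introduction

This work concerns the long-term behaviour of an underactuated marine vessel that follows a curved path. Such a vessel slips sideways when it turns. Fixing its position on the path and its surge speed therefore leaves one state free, the sway velocity. This state determines the heading, the speed over ground and, on a closed path, the lap time.

Maghenem, Belleter, Paliotta and Pettersen [1] combined the local path parametrisation of Samson [2] with line-of-sight guidance and an ocean current observer. They obtained boundedness of the sway under the curvature bound $\kappa_{\max}<Y_{\min}/X_{\max}$, where $X$ and $Y$ are the coefficients of the sway equation. Boundedness under restrictions on the curvature is also the conclusion for Jordan curves in [3], for a global parametrisation in [4], and for formations in [5]. In [4] it is described as the best that can be achieved for general curved paths. A different output point is controlled in [6]. The recent docking results of Krstić and Pettersen [7] concern a vessel that follows a leader, so that the timing is prescribed from outside.

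The simulation in [1] suggests more than boundedness: on a circle, the sway and the yaw rate are seen to approach a periodic motion. Is that motion determined by the path, or does it depend on how the vessel started? In the second case, two identical vessels with identical set points could have different lap times, and one would eventually overtake the other. To our knowledge this question has not been studied.

The closest result we know concerns the bicycle, whose frame angle also obeys a scalar equation driven by the path. Bor, Hernández-Lamoneda and Tabachnikov [8, Theorem 2] proved that a unit bicycle has hyperbolic monodromy, and hence a unique attracting periodic motion, on closed tracks with $|\kappa|\le1$ and $|\kappa|\not\equiv1$. Their proof rests on the monodromy being a Möbius map. No comparable structure is available for the vessel, as Theorem 3 below shows.

This paper answers the question for a constant relative surge speed $u$, a current of speed $c\le u/\sqrt2$, and a nonsingular yaw control law. The range of currents contains the range $c<u/2$ assumed in [1, 4].

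- If $\kappa_{\max}<|Y/X|$, there is exactly one motion on the path with bounded sway for all positive and negative time, and it attracts all other motions on the path (Theorem 1). It also attracts every closed-loop trajectory with bounded velocities and exponentially decaying errors (Theorem 2).
- If $c>0$ and $K>|Y/X|$, the lap maps of closed paths with $\kappa_{\max}<K$ are dense among continuous nondecreasing maps of the line. Such paths, which may cross themselves, can carry arbitrarily many stable periodic motions while every motion has bounded sway (Theorem 3).

The curvature bound of [1] is thus the exact threshold for uniqueness over the class of closed paths (Corollary 1).

The first result uses contraction and convergence in the sense of [9, 10]. The difficulty is that the sway dynamics expand when the vessel travels against the current with large sideslip, so a suitable metric has to be found. The second result was suggested by the theorem of Lins Neto [11] that Abel equations can have arbitrarily many periodic solutions. It uses the Lie-algebraic method for steering finite ensembles, as in [12].

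Sections 2 and 3 give the model and the equation of motion on the path. Section 4 treats paths below the threshold, Section 5 the closed loop, and Section 6 paths above the threshold. Section 7 contains two examples and Section 8 concludes. The lemmas are proved in the Appendix.

## 2 Vessel Model

We use the model of [1]:
$$
\begin{aligned}
\dot x&=u_r\cos\psi-v_r\sin\psi+V_x, &\qquad \dot\psi&=r,\\
\dot y&=u_r\sin\psi+v_r\cos\psi+V_y, & \dot v_r&=X(u_r)\,r+Y(u_r)\,v_r .
\end{aligned}\tag{1}
$$
Here $p=(x,y)$ is the position, $\psi$ the heading and $r$ the yaw rate. The surge and sway velocities $u_r,v_r$ are relative to the water. The functions $X(\cdot)$ and $Y(\cdot)$ are affine. The two control inputs assign $\dot u_r$ and $\dot r$ freely. The desired surge speed is a constant $u>0$, and we abbreviate $X=X(u)$ and $Y=Y(u)$.

**Assumption 1.** The current $V=(V_x,V_y)$ is constant, with speed $c=\|V\|<u$.

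**Assumption 2.** $Y<0$ and $X\ne0$.

These two assumptions are in force throughout. We define the length
$$\ell=|X/Y| .$$
The curvature bound of [1] implies $\kappa_{\max}\ell<1$. The next assumption is invoked explicitly where it is needed.

**Assumption 3.** $\sqrt2\,c\le u$.

## 3 Problem definition

A path $P$ is a smooth immersed curve $p_P:\mathbb R\to\mathbb R^2$, parametrised by arc length $\theta$. It may cross itself. Its tangent angle is $\gamma(\theta)$, its curvature is $\kappa=\gamma'$, and $\kappa_{\max}=\sup|\kappa|$. It is closed, with length $L$, if $p_P$ is $L$-periodic. In intermediate constructions we also use $C^1$ paths with piecewise continuous curvature.

The tangential and normal components of the current are
$$V_T=V_x\cos\gamma+V_y\sin\gamma,\qquad V_N=V_y\cos\gamma-V_x\sin\gamma .$$

### 3.1 Motion on the path

A *motion on $P$* is a solution of (1) with $u_r\equiv u$, $p=p_P(\theta)$ and $\dot\theta>0$. Write $v=v_r$, $U=\sqrt{u^2+v^2}$ and $\phi=\psi-\gamma$. The kinematics give
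$$u\sin\phi+v\cos\phi+V_N=0,\qquad \dot\theta=q+V_T,\qquad q:=u\cos\phi-v\sin\phi .$$
Since $q^2-V_T^2=U^2-c^2>0$, we have $\dot\theta>0$ exactly when $q>0$. Hence, with $\phi$ taken modulo $2\pi$,
$$
q=\sqrt{U^2-V_N^2},\qquad \dot\theta=w:=q+V_T,\qquad \phi=-\arctan\frac vu-\arcsin\frac{V_N}{U}.\tag{2}
$$
These are the update law and the guidance law of [1] at zero error. From now on $q,w,\phi$ denote these functions of $(v,\gamma)$. The triangle inequality and the identity $(w-q)^2=V_T^2$ give
$$
U-c\le w\le U+c,\qquad 2wq=w^2+U^2-c^2 .\tag{3}
$$
Solving for $\cos\phi$ and differentiating the normal constraint gives
$$
\cos\phi=\frac{uq-vV_N}{U^2},\qquad \phi_v=-\frac{\cos\phi}{q},\qquad \phi_\gamma=\frac{V_T}{q}.\tag{4}
$$
As $q>|v|$ and $u>|V_N|$, it follows that $|\phi|<\pi/2$ and $0<\cos\phi/q\le(u+c)/U^2$.

The yaw controller of [1] divides by a quantity $C_r$, whose value on the path is $1+X\cos\phi/q$. We assume throughout that it does not vanish there.

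**Condition 1.** $C_r:=1+X\cos\phi/q>0$ for all $v$ and $\gamma$.

*Remark 1.* Since $q\ge\sqrt{u^2-c^2}$, Condition 1 holds whenever $X>-\sqrt{u^2-c^2}$. Since $C_r=1+O(v^{-2})$, it implies that $C_r$ lies between two positive constants.

To remove the yaw rate from the sway equation, we use the coordinate
$$z=v-X\phi(v,\gamma).$$
It satisfies $z_v=C_r$ and $|z-v|<\pi|X|/2$. So $v\mapsto z$ is an increasing analytic diffeomorphism of $\mathbb R$ for each $\gamma$. By (1), $\dot z=X\kappa w+Yv$. With a prime for $d/d\theta$, this becomes
$$
z'=X\kappa+YS,\qquad S:=\frac vw .\tag{5}
$$
By (4), an equivalent form is
$$
C_r\,v'=X\kappa\,\frac wq+Y\frac vw .\tag{6}
$$
Conversely, every solution of (5) defines a motion on $P$, unique up to a time shift.

The function $S$ is bounded, and $S\to\pm1$ as $z\to\pm\infty$, uniformly in $\gamma$. In particular, solutions of (5) exist for all $\theta$. The derivative $\delta(\theta)=\partial z(\theta)/\partial z(\theta_0)>0$ satisfies
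$$
(\log\delta)'=\frac{Y S_v}{C_r},\qquad S_v=\frac{wq-v^2}{qw^2}=\frac{V_T+(u^2-V_N^2)/q}{w^2}.\tag{7}
$$

### 3.2 The lap map

The *transfer map* of an arc sends the initial value of a solution of (5) to its final value. It is an increasing diffeomorphism of $\mathbb R$. For a closed path, or one whose tangent direction is $L$-periodic, the transfer map $\Phi$ of $[0,L]$ is called the *lap map*. Its fixed points correspond to the *periodic motions*. Stability of a periodic motion means stability as a solution of (5), that is, among motions on the path.

We use two standard facts.

- **(F1)** The variable $z-X\gamma$ has derivative $YS$, which does not involve $\kappa$. Hence solutions of (5) on an arc depend continuously on the length of the arc and on $\gamma$ in the uniform norm.
- **(F2)** For an analytic path, $\Phi$ is analytic. If $a<b$, $\Phi(a)>a$ and $\Phi(b)<b$, then $\Phi(z)-z$ has finitely many zeros in $(a,b)$ and changes sign from positive to negative at one of them. That zero is an asymptotically stable fixed point.

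The goal is to determine when there is at most one periodic motion.

*Remark 2.* In still water $S_v=u^2/U^3>0$. Then $\Phi'<1$, and every closed path has at most one periodic motion, whatever its curvature. With a current, (7) shows that $S_v<0$ when $V_T<0$ and $|v|$ is large. Neighbouring motions then separate.

## 4 Paths Below the Curvature Bound

We measure the distance between motions with a weight that grows with the sway. Define
$$
f(v)=\frac{U}{3U^2+c^2-|v|U},\qquad \rho(v)=\exp\int_0^{|v|}f(s)\,ds .
$$
Since $0<f\le 1/(2U)$, we have $\rho\ge1$ and $\rho(v)=O(|v|^{1/2})$ as $|v|\to\infty$.

**Lemma 1.** *Under Assumption 3, for all $v$ and $\gamma$,*
$$
H(v,\gamma):=S_v+f(v)\Big(\frac{|v|}{w}-\frac wq\Big)>0 .
$$

The idea is that, for fixed $v$, the function $qw^2H$ is a cubic in $w$ that first increases and then decreases. It is therefore enough to check travel directly with and directly against the current. The function $f$ is chosen to make these two values equal.

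**Lemma 2 (Contraction).** *Let Assumption 3 hold and let $\kappa_{\max}\ell\le1$. Along every solution of (5), for almost every $\theta$,*
$$
\big(\log(\rho(v)\,\delta)\big)'\le-\frac{|Y|H}{C_r}<0 .
$$
*If moreover an arc of positive length has the same tangent at both ends, and $\Phi$ is its transfer map, then*
$$
G(z):=\int_z^{\Phi(z)}\rho\big(v(\zeta,\gamma(0))\big)\,d\zeta
$$
*is strictly decreasing.*

The curvature bound ensures that the growth of the weight caused by turning is dominated by the damping.

**Theorem 1.** *Let Assumptions 1–3 and Condition 1 hold.*

*(i) If $\kappa_{\max}\ell<1$, then (5) has exactly one solution $z^*$ that is bounded on $\mathbb R$. For every $R>0$ there are $m_R,\lambda_R>0$ such that all solutions with $|z(\theta_0)|\le R$ satisfy*
$$
|z(\theta)-z^*(\theta)|\le m_R\,e^{-\lambda_R(\theta-\theta_0)}\,|z(\theta_0)-z^*(\theta_0)|,\qquad\theta\ge\theta_0 .
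$$
*If the tangent direction of $P$ is $L$-periodic, then so is $z^*$.*

*(ii) If $P$ is closed and $\kappa_{\max}\ell\le1$, there is at most one periodic motion. If there is one, it attracts all motions on $P$.*

*Proof.* (i) Since $|X|\kappa_{\max}<|Y|$ and $S\to\pm1$, there is $R_0$ such that $zz'<0$ for $|z|\ge R_0$. We may assume $R\ge R_0$, so that $[-R,R]$ is forward invariant. On this interval $v$ is bounded. Hence $\rho\le m_R$ and $|Y|H/C_r\ge\lambda_R>0$ there, by compactness. Lemma 2 gives
$$
0<\delta(\theta)\le m_R\,e^{-\lambda_R(\theta-\theta_0)}\qquad\text{if } |z(\theta_0)|\le R.\tag{8}
$$
Integrating over initial values shows that any two solutions starting in $[-R,R]$ approach each other at this rate.

The solutions $z_n$ with $z_n(-n)=0$ therefore form a Cauchy sequence, uniformly on compact sets. Their limit $z^*$ is a solution with $|z^*|\le R_0$. Letting $\theta_0\to-\infty$ in the same estimate shows that any two bounded solutions coincide. In the periodic case $z^*(\cdot+L)$ is also a bounded solution, so it equals $z^*$.

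(ii) The function $\Phi(z)-z$ has the sign of $G(z)$. By Lemma 2 it has at most one zero, is positive to the left of it, and is negative to the right. Since $\Phi$ is increasing, all its orbits converge monotonically to that zero. ∎

We call the motion defined by $z^*$ the *steady motion*. We denote its position, heading, sway and yaw rate at time $t$ by $p^*,\psi^*,v^*,r^*$, with the normalisation $\theta=0$ at $t=0$.

## 5 Closed-Loop Analysis

A controlled vessel reaches the path only asymptotically. The next theorem shows that the transient, including that of the observer, leaves no lasting effect other than a time shift. It does not refer to a particular controller.

**Theorem 2.** *Let Assumptions 1–3 and Condition 1 hold, and let $\kappa_{\max}\ell<1$. Consider a solution of (1) on $[0,\infty)$ with $v_r$ and $r$ bounded. Suppose that there is a $C^1$ function $\theta(t)$ such that, with $\gamma=\gamma(\theta(t))$, the errors*
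$$
u_r-u,\qquad p-p_P(\theta),\qquad \psi-\gamma-\phi(v_r,\gamma),\qquad \dot\theta-w(v_r,\gamma)\tag{9}
$$
*tend to zero exponentially. Then there is $t_\infty\in\mathbb R$ such that*
$$
(p,\psi,v_r)(t)-(p^*,\psi^*,v^*)(t-t_\infty)\to0
$$
*exponentially. If $\dot r$ and $\kappa'$ are bounded, the same holds for $r(t)-r^*(t-t_\infty)$.*

*Proof.* For large $t$, $\dot\theta$ lies between two positive constants. So $\theta$ can be used as the independent variable, and exponential decay in $t$ is equivalent to exponential decay in $\theta$. Write $\mathcal E$ for any exponentially decaying term.

Let $\bar z=v_r-X(\psi-\gamma)$. By (9), $\bar z$ is bounded and $v_r=v(\bar z,\gamma)+\mathcal E$. By (1),
$$
\dot{\bar z}=X\kappa\dot\theta+Yv_r+\big(X(u_r)-X\big)r+\big(Y(u_r)-Y\big)v_r .
$$
Dividing by $\dot\theta$ gives $\bar z'=X\kappa+YS(\bar z,\gamma)+g(\theta)$ with $g=\mathcal E$.

Let $\Phi_{\theta,s}$ be the transfer map from $s$ to $\theta$. Then $\frac{d}{ds}\Phi_{\theta,s}(\bar z(s))=\Phi'_{\theta,s}(\bar z(s))\,g(s)$. By (8), with $R\ge R_0$ a bound for $|\bar z|$,
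$$
\big|\bar z(\theta)-\Phi_{\theta,\theta_0}(\bar z(\theta_0))\big|\le m_R\int_{\theta_0}^{\theta}e^{-\lambda_R(\theta-s)}|g(s)|\,ds=\mathcal E .
$$
Theorem 1 now gives $\bar z=z^*+\mathcal E$. So at equal values of $\theta$, the position, heading and sway differ from those of the steady motion by $\mathcal E$.

Let $t(\theta)$ and $t^*(\theta)$ be the times at which the two motions pass $\theta$. Their derivatives differ by $\mathcal E$, which is integrable. Hence $t(\theta)-t^*(\theta)=t_\infty+\mathcal E$ for some constant $t_\infty$. Since $p^*,\psi^*,v^*$ are Lipschitz in time, the first claim follows.

Under the additional hypothesis, $\chi(t)=\psi(t)-\psi^*(t-t_\infty)$ has a bounded second derivative. Taylor's formula gives
$$|\dot\chi(t)|\le \frac2h\sup_{s\ge t}|\chi(s)|+\frac h2\sup|\ddot\chi|\qquad\text{for all }h>0.$$
Optimising over $h$ yields $\dot\chi=\mathcal E$. ∎

*Remark 3.* The guidance and update laws of [1] depend smoothly on the path-following and observer errors, and reduce to (2) when these vanish. The decay of (9) with bounded velocities is therefore what [1, Theorem 1] asserts for its closed loop. For any such trajectory on a closed path, Theorem 2 shows that the lap time converges to $\int_0^L d\theta/w$, evaluated along $z^*$. This limit does not depend on the gains, the look-ahead distance or the initial state. The time headway between two identical vessels converges to a constant.

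## 6 Paths Above the Curvature Bound

In this section $c>0$ and $K>1/\ell$. We choose units with $u=1$ and axes with $V=(c,0)$. A *loop* is an arc that starts and ends with tangent $(1,0)$; it need not be closed. Loops can be translated and concatenated, and their transfer maps then compose. For a loop with length $L$ and displacement $d\in\mathbb R^2$, put
$$
\alpha=X\!\int\!\kappa\,d\theta+YL,\qquad \alpha_-=X\!\int\!\kappa\,d\theta-YL,\qquad \alpha_1=|Y|\,V^{T}d .
$$
All three quantities are additive under concatenation.

**Lemma 3 (Large sway).** *The transfer map of a fixed loop satisfies, as $z\to+\infty$,*
$$
\Phi(z)=z+\alpha+\frac{\alpha_1}{z}+O(z^{-2}),\qquad \log\Phi'(z)=-\frac{\alpha_1}{z^2}+O(z^{-3}).
$$
*As $z\to-\infty$, $\Phi(z)-z\to\alpha_-$.*

Fix $\epsilon\in(0,1)$ with $\ell(1-\epsilon)>1/K$. We use five loops on which $\gamma=\operatorname{sgn}(X)\,\Gamma$ and $\Gamma$ increases from $0$ to $2\pi$. They are specified by their radius of curvature.

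| Loop | Radius of curvature | $d$ | $\alpha$ | $\alpha_1$ |
|---|---|---|---|---|
| $A_0$ | $\ell$ | $0$ | $0$ | $0$ |
| $A_\pm$ | $\ell(1\mp\epsilon)$ | $0$ | $\pm2\pi\epsilon\lvert X\rvert$ | $0$ |
| $D_\pm$ | $\ell(1\pm\epsilon\cos\Gamma)$ | $(\pm\pi\epsilon\ell,0)$ | $0$ | $\pm\pi\epsilon c\lvert X\rvert$ |

The $A$'s are circles, and $D_+$ and $D_-$ drift downstream and upstream. All five have $\alpha_->0$. We also use the mirror image $\bar A_0$ of $A_0$ in the $x$-axis, which has $\alpha_-=0$. All six loops have $\kappa_{\max}<K$.

**Lemma 4 (Critical circles).** *Under Assumption 3, $\Phi_{A_0}(z)>z$ and $\Phi_{\bar A_0}(z)<z$ for every $z\in\mathbb R$.*

This follows from Lemma 2, so the contraction result is also used in proving its own sharpness.

By Lemma 3, at large sway the loops $A_\pm$ act almost as translations of $z$, and the loops $D_\pm$ act almost as translations of $z^2$. The next lemma shows that the distortion stays small however many loops are used. It is the usual summation estimate for iterates near a parabolic fixed point. A *string of type 1* is a finite, possibly empty, repetition of $A_+$ or of $A_-$. A *string of type 2* is such a repetition of $D_+$ or of $D_-$.

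**Lemma 5 (Transport).** *There are constants $C>0$ and $z_0>C+\pi|X|/2$ with the following property. Let $j\in\{1,2\}$, $z_1<\dots<z_N$ and $h$ satisfy $m:=\min(z_1,h)\ge z_0$. Then there is a string of type $j$ whose transfer map $\Psi$ satisfies*
$$
h\le\Psi(z_1)\le h+C,\qquad
\left|\log\frac{\Psi(z_{i+1})^j-\Psi(z_i)^j}{z_{i+1}^j-z_i^j}\right|\le Cm^{-1/2}\quad(1\le i<N).
$$
*The solution joining $z_1$ and $\Psi(z_1)$ stays above $m-C$. There is also a string of type $j$ for which these statements hold with $\Psi$ the inverse of the transfer map. For $j=1$ and $\Psi$ the transfer map, the string satisfies $|\alpha-(\Psi(z_1)-z_1)|\le C$.*

We refer to this operation as *transport of type $j$ to level $h$*.

We also need the Chow–Rashevskii theorem [13, Chapter 5]. Suppose that some smooth vector fields on a connected manifold, together with their iterated Lie brackets, span every tangent space. Then any two points are joined by finitely many integral curves of these fields, each followed forwards or backwards.

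**Theorem 3.** *Let Assumptions 1–3 and Condition 1 hold, with $c>0$, and let $K>1/\ell$. Let $\mathcal P_K$ be the set of analytic closed paths with $\kappa_{\max}<K$ on which every motion has bounded sway in forward time.*

*(i) For all $a_1<\dots<a_N$, $b_1<\dots<b_N$ and $\eta>0$, some path in $\mathcal P_K$ has a lap map with $|\Phi(a_i)-b_i|<\eta$ for every $i$. Consequently, every continuous nondecreasing function on $\mathbb R$ is a locally uniform limit of such lap maps.*

*(ii) For every $N$, some path in $\mathcal P_K$ carries $N$ asymptotically stable periodic motions with pairwise different lap times. This part does not require Assumption 3.*

*Proof.* (i) Decrease $\eta$ so that $e=(b_1-\eta,b_1+\eta,\dots,b_N-\eta,b_N+\eta)$ is strictly increasing. We construct a path that carries each $a_i$ into $(e_{2i-1},e_{2i})$. Let
$$\Omega_N=\{\xi\in\mathbb R^N:0<\xi_1<\dots<\xi_N\}.$$

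*Step 0: reduction to large sway.* By Lemma 4, all orbits of $\Phi_{A_0}$ and of $\Phi_{\bar A_0}^{-1}$ tend to $+\infty$. Begin the path with enough copies of $A_0$ that the image of $a_1$ exceeds $z_0$. End it with enough copies of $\bar A_0$ that the preimage of $e_1$ exceeds $z_0$. These circles have no displacement. In building the rest of the path we may thus assume $a_1,e_1\ge z_0$.

*Step 1: spreading.* Let $M$ be large, and apply to $a$ transport of type 1 to level $M^2$. The resulting points are $M^2+O(1)$. Their gaps lie between two positive constants independent of $M$, so the gaps between their squares are of exact order $M^2$.

Next apply transport of type 2 to level $M$. The first point becomes $M+O(1)$, and the gaps between the squares remain of exact order $M^2$. The resulting tuple $a^M$ therefore has $a^M/M$ in a compact subset of $\Omega_N$ that does not depend on $M$.

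Apply the same construction to $e$, using inverse maps. It gives two strings that carry a tuple $e^M$ exactly to $e$, with $e^M/M$ in a compact subset of $\Omega_{2N}$. These strings will be placed last. Along a sequence $M\to\infty$ we have
$$a^M/M\to\xi\in\Omega_N,\qquad e^M/M\to\omega\in\Omega_{2N}.$$
Put $\xi_i^+=(\omega_{2i-1}+\omega_{2i})/2$, so that $\xi^+\in\Omega_N$.

*Step 2: steering.* On the connected open set $\Omega_N$ consider the vector fields
$$E_1=\sum_i\partial_i,\qquad E_2=\sum_i\xi_i^{-1}\partial_i .$$
The flow of $E_j$ adds a common constant to all the $\xi_i^{\,j}$. Moreover,
$$\operatorname{ad}_{E_1}^{\,n}E_2=(-1)^n\,n!\sum_i\xi_i^{-n-1}\partial_i .$$
For $n=0,\dots,N-1$ these fields are linearly independent at every point, by the Vandermonde determinant. Hence finitely many integral curves of $E_1$ and $E_2$ join $\xi$ to $\xi^+$ in $\Omega_N$.

For each of them, say a curve of $E_j$ from $\xi'$ to $\xi''$, apply transport of type $j$ to level $M\xi_1''$. By Lemma 5, a tuple $M(\xi'+o(1))$ is carried to $M(\xi''+o(1))$. After the last curve the tuple is $M(\xi^++o(1))$.

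*Step 3: closing the path and bounding the sway.* Fix $M$, and let $h$ be the first point of the tuple obtained in Step 2. For large $B$ and larger $B'$, insert the following five strings before the two final strings of Step 1:

1. transport of type 1 to level $B$;
2. transport of type 2 to level $B+\sqrt B$;
3. transport of type 1 to level $B'$;
4. copies of $D_+$ or of $D_-$, so that the whole path contains equally many of each;
5. transport of type 1 to level $h$.

The whole path now has zero displacement, so it is closed.

Strings 1, 3 and 5 multiply each gap by $1+O(M^{-1/2})$. Before and after string 2 all points are $B(1+o(1))$ as $B\to\infty$, so by Lemma 5 it multiplies each gap by a factor tending to $1$. The number of loops in string 4 does not depend on $B'$. By Lemma 3, as $B'\to\infty$ this string moves the points by $o(1)$ and multiplies each gap by a factor tending to $1$.

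Strings 2 and 4 have $\alpha=0$. By the last statement of Lemma 5, the five strings together have
$$\alpha=(B-h)+(B'-B-\sqrt B)+(h-B')+O(1)=-\sqrt B+O(1).$$
The rest of the path does not depend on $B$ or $B'$. Choose first $B$ and then $B'$ so large that the whole path has $\alpha<0$ and the gap factors of strings 2 and 4 are within $1/M$ of $1$. The whole path also has $\alpha_->0$.

After string 5 the first point lies in $[h,h+C]$, so the tuple is still $M(\xi^++o(1))$. For large $M$ in the sequence, its $i$-th point lies strictly between $e^M_{2i-1}$ and $e^M_{2i}$. By monotonicity, the two final strings carry that point into $(e_{2i-1},e_{2i})$.

*Step 4: smoothing.* The closed curve $p_P$ just built is $C^1$, with $\|p_P''\|\le 1/(\ell(1-\epsilon))<K$ almost everywhere. Convolve it with a narrow Gaussian. The result is closed and analytic, obeys the same bound on the second derivative, and has first derivative uniformly close to $p_P'$. Its curvature is therefore less than $K$, its total turning is unchanged, and its length is close to the original one.

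The inequalities $\alpha<0<\alpha_-$ persist, and by (F1) so do the inequalities $|\Phi(a_i)-b_i|<\eta$. The expansions of Lemma 3 show that $\Phi$ maps every sufficiently large interval $[-R,R]$ into itself. Since $z'$ is bounded, every motion has bounded sway in forward time.

Finally, to approximate a continuous nondecreasing function $F$ on a compact interval, take a fine grid $a_i$ and put $b_i=F(a_i)+i\eta/N$. Monotonicity of $\Phi$ and $F$ controls the error between the grid points.

(ii) Apply the construction with $2N$ points satisfying
$$z_0<a_{2i-1}<b_{2i-1}<b_{2i}<a_{2i},$$
and with $\eta$ so small that $\Phi$ maps each interval $[a_{2i-1},a_{2i}]$ into its interior. Step 0, the only place where Assumption 3 was used, is then unnecessary. By (F2), each of these $N$ intervals contains an asymptotically stable fixed point.

By Lemma 5, the solution starting at $a_1$ stays above $z_0-C>\pi|X|/2$ during the whole lap. In the two final strings this holds because it lies above the solution ending at $e_1$. The strict bound $z>\pi|X|/2$ survives smoothing. Hence all $N$ periodic motions have $v>0$ everywhere. They are strictly ordered, and $w$ is strictly increasing in $v>0$. Their lap times $\int_0^Ld\theta/w$ are therefore pairwise different. ∎

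Theorems 1(ii) and 3(ii) give the threshold.

**Corollary 1.** *Let Assumptions 1–3 and Condition 1 hold, with $c>0$. Every closed path with $\kappa_{\max}\le K$ has at most one periodic motion if and only if $K\le|Y/X|$.*

*Remark 4.* In [1, Lemma 2] the curvature bound is presented as necessary and sufficient for bounded sway. Under Assumption 3, the paths of Theorem 3(ii) with $N\ge2$ violate the bound, yet their sway is bounded. What they lose is uniqueness.

*Remark 5.* By (3), $wq\ge U(U-c)$, so $S_v>0$ whenever $U<u^2/c$. If two periodic motions coexist, one of them must therefore reach $U\ge u^2/c$. In a weak current this is far outside the range where linear damping is realistic. Theorem 3 is a statement about the model (1): it shows that the curvature bound in Theorem 1 cannot be raised.

## 7 Case Study

Consider first the example of [1]: a circle of radius $400$ m, with $u=5$ m/s and $V=(-1,1.2)$ m/s. The reported curvature bound is about $0.133\ \mathrm{m}^{-1}$, so $\kappa_{\max}\ell<0.02$. Also $\sqrt2\,c\approx2.21$ m/s, so Assumption 3 holds. By Remark 1, Condition 1 holds if $X>-4.74$ m/s. In that case Theorems 1 and 2 show that the periodic motion seen in the simulation is the only one, and that every trajectory as in Theorem 2 approaches it.

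The second example shows that Assumption 3 cannot be dropped from Theorem 1(i). The path is a lawn-mower pattern. Its straight legs run across the current and slightly against it, and they are joined by U-turns during which the vessel travels downstream. The path is periodic but not closed.

**Proposition 1.** *Fix $k\in(0,1)$, and let $u=1$, $X=-\mu$, $Y=-\mu/k$ and $c=\sqrt{1-\mu^2}$. For all sufficiently small $\mu>0$, Condition 1 holds, and there is an analytic path with periodic tangent angle and $\kappa_{\max}\ell\le k$ that carries two asymptotically stable periodic motions.*

*Proof.* Here $\ell=k$, and $1-2\mu\le C_r\le1$ by (4). Take $V=(c,0)$, so that $q^2=v^2+V_T^2+\mu^2$. Let $\gamma_0\in(\pi/2,\pi)$ satisfy $c\cos\gamma_0=-\mu$. Then $\gamma_0\to\pi/2$ as $\mu\to0$.

*The turn.* Start with $\gamma=\gamma_0$ and $v=-2\mu$, and turn with $\kappa=-1$ until $\gamma=-\gamma_0$. Along the turn $V_T\ge-\mu$. Thus $q^2\ge2V_T^2$ wherever $V_T<0$, and $w\ge q/4$ throughout. It follows that
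$$|S|\le4|v|/q\le4,\qquad |S_v|\le20/q .$$
By (5), $v=O(\mu)$ on the turn. Moreover,
$$
\int\frac{d\theta}{q}\le\int_{-\gamma_0}^{\gamma_0}\frac{d\gamma}{\sqrt{c^2\cos^2\gamma+\mu^2}}=O\big(\log(1/\mu)\big).
$$
By (7), the derivative of the transfer map of the turn is $1+O(\mu\log(1/\mu))$. By (5), $z$ increases by
$$2\gamma_0\mu+O(\mu^2\log(1/\mu))=\pi\mu+o(\mu).$$
By (2), $\phi$ changes from $\pi/2+o(1)$ to $-\pi/2+o(1)$. Since $v=z-\mu\phi$, the turn ends with $v=\mu s_1$, where $s_1=2\pi-2+o(1)$.

*The leg.* Continue straight with $\gamma=-\gamma_0$. Equation (5) becomes autonomous:
$$
z'=YS_0(v/\mu),\qquad S_0(s)=\frac{s}{\sqrt{s^2+2}-1}.
$$
The sway decreases, and we end the leg when $v=2\mu$. For a scalar autonomous equation, the derivative of the flow is the ratio of the right-hand sides at the two ends. Here it is $S_0(2)/S_0(s_1)$. Since $S_0$ is strictly decreasing for $s>\sqrt2$, this ratio tends to $S_0(2)/S_0(2\pi-2)>1$.

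*The full period.* Equation (5) is invariant under $(\gamma,\kappa,v,z)\mapsto(-\gamma,-\kappa,-v,-z)$. Appending the mirror images of the turn and the leg therefore returns the state to $(\gamma,v)=(\gamma_0,-2\mu)$. For small $\mu$, the lap map thus has a fixed point with derivative greater than $1$. So there are $z_-<z_+$ with $\Phi(z_-)<z_-$ and $\Phi(z_+)>z_+$.

Convolving $\gamma$ with a narrow Gaussian keeps $|\kappa|\le1$ and, by (F1), preserves both inequalities. Since $\kappa_{\max}\ell<1$ and $S\to\pm1$, the function $\Phi(z)-z$ is positive near $-\infty$ and negative near $+\infty$. By (F2), there is an asymptotically stable fixed point below $z_-$ and another above $z_+$. ∎

## 8 Conclusion

This paper examined whether the motion of an underactuated vessel along a path is eventually determined by the path alone. For a constant relative surge speed, a nonsingular yaw control law and a current with $0<c\le u/\sqrt2$, the curvature $|Y/X|$ separates two regimes. Below it, the sway dynamics contract in an explicit metric, and closed-loop trajectories with bounded velocities and exponentially decaying errors approach a single steady motion. Above it, the lap maps of closed paths are dense among increasing maps, and any number of stable periodic motions can coexist.

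Two questions remain open. The largest ratio $c/u$ for which Theorem 1(i) holds for all vessels is at least $1/\sqrt2$. Proposition 1 shows that it is less than $1$, but we have not determined it. Also, the paths of Theorem 3 cross themselves many times, and we do not know the threshold for simple closed paths.

## Appendix

### Proof of Lemma 1

Fix $v$. By (7) and (3), $qw^2H=\Pi(w)$, where
$$
\Pi(w)=\tfrac12(1+f|v|)(w^2+U^2-c^2)-v^2-fw^3 .
$$
The direction $\gamma$ enters only through $w\in[U-c,U+c]$. We have $\Pi'(w)=w(1+f|v|-3fw)$, so on $w>0$ the function $\Pi$ first increases and then decreases. Its minimum over the interval is therefore attained at an endpoint.

At the endpoints $\tfrac12(w^2+U^2-c^2)=U(U\pm c)$, and so
$$
\Pi(U\pm c)=u^2-fU\big(U^2+3c^2-|v|U\big)\pm c\Big[U-f\big(3U^2+c^2-|v|U\big)\Big].
$$
The square bracket vanishes by the definition of $f$. Using $U^2-u^2=v^2$, we obtain
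$$
\Pi(U\pm c)=\frac{|v|^3U-U^4+3(u^2-c^2)U^2+u^2c^2}{3U^2+c^2-|v|U}.
$$
The denominator is positive. Taylor's formula gives $(1-s)^{3/2}\ge1-\tfrac32s+\tfrac38s^2$ on $[0,1]$. With $s=u^2/U^2$ this reads
$$|v|^3U\ge U^4-\tfrac32u^2U^2+\tfrac38u^4 .$$
The numerator is therefore at least
$$\tfrac32(u^2-2c^2)U^2+\tfrac38u^4+u^2c^2,$$
which is positive under Assumption 3. ∎

### Proof of Lemma 2

The function $\theta\mapsto\log\rho(v(\theta))$ is locally Lipschitz, with derivative $\operatorname{sgn}(v)f(v)\,v'$ almost everywhere. By (6) and $|X\kappa|\le|Y|$,
$$
\operatorname{sgn}(v)\,f\,v'\le\frac{|Y|f}{C_r}\Big(\frac wq-\frac{|v|}{w}\Big).
$$
Adding $(\log\delta)'=-|Y|S_v/C_r$ gives the bound $-|Y|H/C_r$, which is negative by Lemma 1.

For the second statement, write $\bar\rho(z)=\rho(v(z,\gamma(0)))$. Integrating the inequality along the arc gives $\bar\rho(\Phi(z))\,\Phi'(z)<\bar\rho(z)$. This says that $G'(z)<0$. ∎

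### Proof of Lemma 3

As $z\to+\infty$, uniformly in $\gamma$, we have $v=z+O(1)$, $q=v+O(1/v)$ and $C_r=1+O(v^{-2})$. By (2) and (7),
$$
S=1-\frac{V_T}{z}+O(z^{-2}),\qquad \frac{S_v}{C_r}=\frac{V_T}{z^2}+O(z^{-3}).
$$
Along a fixed loop $z$ changes by $O(1)$. So $z$ may be replaced by its initial value in these formulas without changing the order of the errors. Integrating (5) and (7), and using $\int V_T\,d\theta=V^Td$, gives the two expansions. The last statement follows from $S\to-1$ as $z\to-\infty$. ∎

### Proof of Lemma 4

Lemma 2 applies to $A_0$, so its function $G$ is strictly decreasing. By Lemma 3, $\Phi_{A_0}(z)-z=O(z^{-2})$ as $z\to+\infty$. Since $\rho=O(z^{1/2})$, we get $G(z)\to0$. Hence $G>0$ everywhere, which means $\Phi_{A_0}(z)>z$.

Equation (5) is invariant under reflection in the $x$-axis combined with $z\mapsto-z$. Therefore $\Phi_{\bar A_0}(z)=-\Phi_{A_0}(-z)<z$. ∎

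### Proof of Lemma 5

Use the coordinate $y=z^j$. For $A_\pm$ and $j=1$, Lemma 3 shows that the transfer map is $y\mapsto y+\alpha+O(y^{-2})$, and that the logarithm of its derivative is $O(y^{-3})$. For $D_\pm$ and $j=2$, the map is $y\mapsto y+2\alpha_1+O(y^{-1/2})$, and the logarithm of its derivative is
$$
\log\frac{\Phi(z)}{z}+\log\Phi'(z)=\frac{\alpha_1}{z^2}-\frac{\alpha_1}{z^2}+O(z^{-3})=O(y^{-3/2}).
$$
Thus, for each type, there are $\tau>0$ and $z_0$ such that on $z\ge z_0$ one loop increases $y$ by at least $\tau$ and the other decreases it by at least $\tau$. In both cases the logarithm of the derivative is $O(y^{-3/2})$. The inverse maps have the same properties, with the two directions exchanged. Along any one loop $z$ varies by at most a constant.

If $z_1\le h$, apply the map that raises $y$ until the image of $z_1$ first reaches or exceeds $h$. If $z_1>h$, apply the map that lowers $y$ for as long as the image of $z_1$ remains at least $h$. The final image lies in $[h,h+C]$. All intermediate images are at least $m$, so the solution stays above $m-C$.

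By monotonicity, the intermediate images of any point $z\ge z_1$ are also at least $m$. Their $y$-coordinates form a monotone sequence with spacing at least $\tau$. Hence
$$
\sum y^{-3/2}\le\sum_{n\ge0}(m^j+n\tau)^{-3/2}=O(m^{-1/2}),
$$
regardless of the number of loops. By the chain rule, the logarithm of the derivative of $\Psi$ in the coordinate $y$ is $O(m^{-1/2})$ on $[z_1^j,\infty)$. The mean value theorem gives the estimate on the gaps.

For $j=1$, each loop moves the image of $z_1$ by its own $\alpha$, up to an error $O(y^{-2})$. By the same summation, these errors add up to $O(1)$. Finally, increasing $z_0$ does not increase $C$, so we may take $z_0>C+\pi|X|/2$. ∎
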